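# Design effects below one for density estimation in the one-way random effects model

Claude

*Autonomous unpublished manuscript*

## Abstract

When clusters have bounded size, the kernel density estimator typically has the same asymptotic variance as with independent observations. We show that in the one-way random effects model a cluster sample can be more informative about the marginal density than an independent sample of equal size. For every known error density and every fixed cluster size $m\ge2$, we construct an estimator that has the bias of the kernel estimator and, asymptotically, at most $\min(16/17,\,100/\sqrt m)$ times its integrated variance. The distribution of the cluster effects is arbitrary and unknown. For three classes of piecewise smooth error densities, containing the Laplace, exponential and uniform laws, we find the exact asymptotic minimax risk over sufficiently smooth Sobolev balls. The corresponding design effects are of order $m^{-1/2}$, at most $1/m$, and of order $1/\log q$, where $q$ is the sample size. In the last case, sampling pairs improves the minimax rate. With $m\ge3$, the same risks are attained without knowing the error density within its class, subject in one case to a smoothness bound on the cluster effects.

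*MSC:* primary 62G07; secondary 62D05; 62C20

*Keywords:* Cluster sampling; Design effect; Minimax risk; Nonparametric density estimation; Superpopulation models

## 1. Introduction

Cluster sampling is usually regarded as a way of trading precision for lower cost. For a mean, with clusters of size $m$ and intraclass correlation $\varrho$, the variance is inflated by the design effect $1+(m-1)\varrho$ (Kish, 1965). Density estimation behaves differently. With $n$ clusters and $q=nm$ observations, the kernel estimator is

$$\hat f(x;b)=q^{-1}\sum_{i=1}^n\sum_{k=1}^m K_b(x-Y_{ik}),\qquad K_b(u)=b^{-1}K(u/b).\tag{1}$$

This is the self-weighting case of the survey estimator studied by Bellhouse and Stafford (1999) and Buskirk and Lohr (2005). The latter authors introduced a clustered superpopulation model, illustrated by normal one-way random effects. They showed in their Theorem 5 that, for smooth joint densities, clustering leaves the leading variance term unchanged. Breunig (2001) and Shimizu (2024) also studied kernel estimators with clustered data, the latter allowing clusters to grow. Ye et al. (2017) gave Pinsker-type results for series estimators from surveys.

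We ask whether a design effect of one belongs to the estimation problem or only to the estimator (1). We keep the random effects structure and drop normality. When the error density is known, the design effect of one can always be lowered, by a margin that does not depend on that density. For three classes of error densities we determine the best possible margin, and we prove that no estimator based on $q$ independent observations does as well.

Most nonparametric work on this model concerns the distributions of the unobserved components; see Horowitz and Markatou (1996), Li and Vuong (1998), Hall and Yao (2003) and Delaigle et al. (2008). There, replication serves mainly to identify the error distribution. Frees (1994) and Schick and Wefelmeyer (2004) estimated densities of sums at the root-$n$ rate, but their summands are observed or consistently estimated, which is not so in clusters of fixed size. Closest in spirit is Wang (2003), who used within-cluster correlation to reduce the variance of kernel regression. To our knowledge, neither a universal gain nor the exact minimax risk has been obtained for the marginal density.

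Section 2 defines the estimator and gives its finite-sample risk. Section 3 studies its design effect, and Section 4 treats bandwidths and minimax risk. Unknown error densities are considered in Section 5, and Section 6 discusses the scope of the results. Proofs are in the appendix.

## 2. The cluster-adjusted kernel density estimator

We use model-based inference and assume a noninformative design. The observations are

$$Y_{ik}=\alpha_i+\varepsilon_{ik},\qquad i=1,\dots,n,\quad k=1,\dots,m,\tag{2}$$

where all terms are independent, the $\alpha_i$ have an unknown distribution $G$, and the $\varepsilon_{ik}$ have density $p$. The target is the marginal density $f=G*p$. The case $m=1$ is independent sampling. The cluster size is fixed in all limits, and $p$ is known until Section 5.

The kernel is integrable, with $\int K=1$ and $R(K)=\int K^2<\infty$. We write $\varphi_K(t)=\int e^{itx}K(x)\,dx$, and likewise $\varphi_p,\varphi_G,\varphi_f$.

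For one cluster $Y=(Y_1,\dots,Y_m)$, let $D=(Y_2-Y_1,\dots,Y_m-Y_1)$. The law of $D$ does not involve $G$. Define

$$A(y)=\int\prod_k p(y_k-a)\,da,\qquad \rho(a\mid y)=\frac{\prod_k p(y_k-a)}{A(y)},\qquad \psi_t=\int e^{ita}\rho(a\mid Y)\,da.$$

Thus $\rho$ is the posterior density of $\alpha$ under a flat prior (Pitman, 1939). The density of $D$ is $A(0,\cdot)$, and the conditional density of $\varepsilon_1$ given $D$ is $r(v\mid D)=\rho(Y_1-v\mid Y)$. Hence $\psi_t=e^{itY_1}E(e^{-it\varepsilon_1}\mid D)$. Conditioning on $D$ shows that every square integrable statistic of the form $S=e^{itY_1}a(D)$ satisfies

$$ES=\varphi_G(t)\,E(S\bar\psi_t),\tag{3}$$

and the last expectation is free of $G$. Put

$$I(t)=E|\psi_t|^2,\qquad Z_t=\frac{\varphi_p(t)\psi_t}{I(t)},\qquad d(t)=\frac{m|\varphi_p(t)|^2}{I(t)}.$$

Jensen's inequality gives $I\ge|\varphi_p|^2$. Where $I(t)=0$ we set $Z_t=d(t)=0$. We call $d(t)$ the design effect at frequency $t$.

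The cluster-adjusted estimator is the $L^2$ Fourier inverse

$$\tilde f(x;b)=\frac1{2\pi}\int e^{-itx}\varphi_K(bt)\,\frac1n\sum_{i=1}^n Z_t(Y_i)\,dt.\tag{4}$$

Given the differences, the problem resembles deconvolution with heteroscedastic errors, and the weighting in (4) parallels that of Delaigle and Meister (2008).

**Theorem 1.** *For every $G,p,n,m$ and $b$, both $\hat f$ and $\tilde f$ have expectation $K_b*f$. The integrated variance of $\tilde f$ is*

$$\mathrm{IV}(\tilde f)=\frac1{2\pi q}\int|\varphi_K(bt)|^2\{d(t)-m|\varphi_f(t)|^2\}\,dt.\tag{5}$$

*The same formula holds for $\hat f$ with $d(t)$ replaced by $1+(m-1)|\varphi_p(t)|^2$, and*

$$d(t)\le1+(m-1)|\varphi_p(t)|^2.\tag{6}$$

The mean integrated squared error (MISE) of $\tilde f$ therefore never exceeds that of $\hat f$. Since $\varphi_p(t)\to0$, the theorem also gives $\mathrm{IV}(\hat f)\sim R(K)/(qb)$ as $b\to0$, in agreement with Buskirk and Lohr (2005).

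**Example 1.** For standard exponential errors, $Z_t=e^{itU}\{m^{-1}+(1-m^{-1})\varphi_p(t)\}$, where $U$ is the cluster minimum. If $\hat f_{\min}$ is the kernel estimator computed from the $n$ minima, then

$$\tilde f=m^{-1}\hat f_{\min}+(1-m^{-1})\,\hat f_{\min}*p.$$

The second term has integrated variance $O(1/n)$, so $\mathrm{IV}(\tilde f)\sim R(K)/(mqb)$. The design effect is $1/m$.

**Example 2.** For $N(0,\sigma^2)$ errors, $d(t)=m\exp\{-\sigma^2t^2(1-1/m)\}$. If $m\ge2$, we may take $b=0$. This gives the classical Rao–Blackwell estimator of a normal density, averaged over clusters, with MISE $O(1/q)$ uniformly in $G$. For independent observations the minimax MISE has order $\sqrt{\log q}/q$ (Kim, 2014).

## 3. Asymptotic design effects

### 3.1. Arbitrary error densities

Both examples rely on a sufficient statistic. The next theorem requires nothing of $p$ beyond its being a density.

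**Theorem 2.** *Let $m\ge2$ and $c_m=\min(16/17,\,100/\sqrt m)$. For every error density $p$ there is an $\Omega>0$ such that*

$$\limsup_{t_0\to\infty}\frac1\Omega\int_{t_0}^{t_0+\Omega}d(t)\,dt\le c_m.\tag{7}$$

*Consequently, as $b\to0$, uniformly in $G$ and $n$,*

$$\mathrm{IV}(\tilde f)\le\{c_m+o(1)\}\,\frac{R(K)}{qb}.$$

The numerical constants have not been optimized. Theorem 3 shows that the order $m^{-1/2}$ cannot be improved.

### 3.2. Error densities with a corner or an edge

Call $p$ *regular* on an interval if it is positive there, the first two derivatives of $\log p$ are bounded, and the second is Lipschitz. We consider three classes. In each we also require $Ee^{c|\varepsilon|}<\infty$ for some $c>0$.

- **(E1)** $p$ is continuous, is regular on $(-\infty,0)$ and on $(0,\infty)$, and $(\log p)'$ has a jump $J\ne0$ at $0$.
- **(E2)** $p$ is regular on $[0,\infty)$ and vanishes elsewhere.
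- **(E3)** $p$ is regular on $[0,\lambda]$, with $0<\lambda<\infty$, and vanishes elsewhere.

Placing the corner or left edge at zero loses nothing, since a shift can be absorbed into $\alpha$. Laplace densities satisfy (E1), exponential densities satisfy (E2), and uniform and doubly truncated normal densities satisfy (E3).

Set $\beta=2$ under (E1) and $\beta=1$ otherwise. Write $p_0=p(0)$ and, under (E3), $p_1=p(\lambda)$. Under (E1) and (E2), define the weights

$$\Lambda_k=\frac{\prod_{l\ne k}p(Y_l-Y_k)}{A(Y)}=\frac{\rho(Y_k\mid Y)}{p_0},\qquad E\Lambda_k=1.$$

**Theorem 3.** *Let $m\ge2$ and $|t|\to\infty$.*

(i) *Under (E1) or (E2),*

$$d(t)\to\Delta:=\frac1{1+\operatorname{Var}\Lambda_1},\qquad E\Big|Z_t-\frac\Delta m\sum_k\Lambda_ke^{itY_k}\Big|^2\to0.\tag{8}$$

*Under (E1), $c(p)/\sqrt m\le\Delta\le c_m$ for a constant $c(p)>0$. Under (E2), $\Delta\le1/m$.*

(ii) *Under (E3), $I(t)\sim2m(m-1)p_0p_1t^{-2}\log|t|$, and*

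$$d(t)=\frac{|p_1e^{it\lambda}-p_0|^2+o(1)}{2(m-1)p_0p_1\log|t|}.\tag{9}$$

By (8), at high frequencies $\tilde f$ acts as a weighted kernel estimator. A unit receives a large weight when the rest of its cluster indicates that its error lies near the singular point of $p$. The design effect is the reciprocal of Kish's factor $1+\mathrm{cv}^2$ for these weights. For pairs with Laplace errors,

$$\Delta^{-1}=2\int_0^\infty \frac{e^{-u}}{1+u}\,du,\qquad \Delta\approx0.838.$$

## 4. Bandwidths and minimax risk

An improvement on (1) does not by itself show that clustering helps, because knowledge of $p$ might be equally useful with independent data. We therefore compare the two designs over all estimators.

Let $\|f\|_s^2=(2\pi)^{-1}\int|t|^{2s}|\varphi_f(t)|^2dt$, so that $\|\cdot\|_0$ is the $L^2$ norm. For $L>0$ define

$$\mathcal G=\{G:\|G*p\|_s^2\le L\},\qquad \mathcal R(n,m)=\inf_{f^*}\sup_{G\in\mathcal G}E\|f^*-f\|_0^2,$$

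where $f^*$ ranges over all estimators, which may depend on $p$. Put

$$T(N)=\left\{\frac{\pi NL(s+1)(2s+1)}{s}\right\}^{1/(2s+1)},\qquad \mathcal P(N)=\frac{s\,T(N)}{\pi(s+1)N}.$$

The quantity $\mathcal P(N)$, of order $N^{-2s/(2s+1)}$, is the asymptotic minimax MISE over a full Sobolev ball with $N$ independent observations (Efroimovich and Pinsker, 1982; Schipper, 1996).

Define $\Delta=1$ when $m=1$. For $m\ge2$, define $\Delta$ by (8) under (E1) or (E2), and under (E3) by

$$\Delta=\frac{(2s+1)(p_0^2+p_1^2)}{2(m-1)p_0p_1\log q}.\tag{10}$$

**Theorem 4.** *Assume one of (E1)–(E3), and let $s>\beta+1/2$. For each $m\ge1$, as $n\to\infty$,*

$$\mathcal R(n,m)\sim\mathcal P(q/\Delta).$$

*This risk is attained by (4) with $\varphi_K(t)=(1-|t|^s)_+$ and $b=1/T(q/\Delta)$.*

With independent observations, then, knowing $p$ gives no first-order gain. With clusters, $q$ observations are worth $q/\Delta$ independent ones.

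For uniform errors and $s=2$, the equivalent sample size is $(m-1)q\log q/5$. Sampling in pairs changes the minimax rate from $q^{-4/5}$ to $(q\log q)^{-4/5}$. The logarithm comes from clusters whose range nearly fills the support of $p$, so that $\alpha$ is confined to a short interval. Short intervals produce a similar logarithm in interval censoring (Groeneboom and Wellner, 1992; Birgé, 1999).

## 5. Estimation with an unknown error density

Some restriction on $p$ is necessary. If $p$ is unrestricted, the model allows $G$ to be degenerate and $f=p$ to be arbitrary, and the data are then independent. It can be enough, however, to know which of (E1)–(E3) holds.

Let $\mathcal G_M$ consist of those $G\in\mathcal G$ with $\int|t|^{2s-2\beta}|\varphi_G(t)|^2dt\le M$. Except under (E3) with $p_0=p_1$, the function $|t|^\beta|\varphi_p(t)|$ is eventually bounded away from zero, by (A.2) below. Apart from that case, $\mathcal G_M=\mathcal G$ for all large $M$.

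**Theorem 5.** *Fix one of the classes (E1)–(E3), and let $s>\beta+1/2$ and $m\ge3$. There is an estimator $f^*$, depending on the class and on $s$ and $L$ but not on $p$, such that for every $p$ in the class and every $M<\infty$,*

$$\sup_{G\in\mathcal G_M}E\|f^*-f\|_0^2\le\{1+o(1)\}\,\mathcal P(q/\Delta).$$

*The same holds for $m=2$ over the symmetric densities in (E1), and over the densities in (E3) with $p_0=p_1$.*

## 6. Discussion

Under the additive model, the design effect of one found for the kernel estimator is not a limit on attainable precision. The other members of a cluster carry information about each unit's error, and (1) does not use it.

The finite-sample comparison extends to stratified samples with fixed weights that are constant within clusters. One replaces the average in (4) by a weighted average, using each cluster's own size and error density. Theorem 1 then applies to each independent term, so the MISE is no larger than that of the sample weighted estimator. We have proved the minimax results only for model (2).

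All the gains depend on additivity and independence in (2), and none is design-based. They also concern the leading variance term. Clustering still contributes a term of order $1/n$, which may matter in moderate samples. The best universal constant in (7) remains open. For pairs it lies between $0.838$ and $16/17$.

## Appendix. Proofs

**Proof of Theorem 1.** By (3), $E\psi_t=\varphi_G(t)I(t)$. Hence $EZ_t=\varphi_f(t)$ and $E|Z_t|^2=d(t)/m$. Estimator (1) is (4) with $Z_t$ replaced by $S_t=m^{-1}\sum_ke^{itY_k}$, for which

$$ES_t=\varphi_f(t),\qquad mE|S_t|^2=1+(m-1)|\varphi_p(t)|^2.$$

Parseval's identity gives both variance formulas. Taking $\alpha=0$ in (3) gives $E(S_t\bar\psi_t)=\varphi_p(t)$. By the Cauchy–Schwarz inequality, $|\varphi_p(t)|^2\le I(t)E|S_t|^2$, which is (6). □

**Proof of Theorem 2.** Write $\varphi=\varphi_p$ and take $\alpha=0$. Let $w$ be a square integrable, translation invariant function of $(\varepsilon_1,\dots,\varepsilon_m)$. Let $w_k$ be its value when the arguments are cyclically shifted to put $\varepsilon_k$ first.

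For $S=\sum_kw_ke^{it\varepsilon_k}$ we have $ES=mE(we^{it\varepsilon_1})$. The cross terms $E\{w_k\bar w_le^{it(\varepsilon_k-\varepsilon_l)}\}$ in $E|S|^2$ tend to zero by the Riemann–Lebesgue lemma, uniformly for $w$ in any relatively compact subset of $L^2$. On such a set, (3) and the Cauchy–Schwarz inequality give

$$m\,|E(we^{it\varepsilon_1})|^2\le I(t)\{E|w|^2+o(1)\}.\tag{A.1}$$

*The bound $16/17$.* Choose $u>0$ with $|\varphi(u)|=1/2$. The functions $1$ and $(4/\sqrt{15})\{e^{iu(\varepsilon_1-\varepsilon_2)}-1/4\}$ are orthonormal. Maximizing in (A.1) over unit vectors in their span yields

$$\begin{aligned}\{1+o(1)\}\frac{I(t)}m&\ge|\varphi(t)|^2+\frac{16}{15}\Big|\varphi(t+u)\varphi(-u)-\frac{\varphi(t)}4\Big|^2\\&\ge|\varphi(t)|^2+\frac4{15}\Big(|\varphi(t+u)|-\frac{|\varphi(t)|}2\Big)^2.\end{aligned}$$

The same argument with $-u$ gives this inequality with $t$ and $t+u$ interchanged.

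Suppose that $\varphi(t)\varphi(t+u)\ne0$. Put $x=|\varphi(t+u)/\varphi(t)|$, $a=\frac4{15}(x-\frac12)^2$ and $a'=\frac4{15}(x^{-1}-\frac12)^2$. Then $a+a'\ge\frac2{15}(x+x^{-1}-1)^2\ge\frac2{15}$, so

$$d(t)+d(t+u)\le\frac1{1+a}+\frac1{1+a'}+o(1)\le1+\frac1{1+a+a'}+o(1)\le\frac{32}{17}+o(1).$$

If $\varphi(t)\varphi(t+u)=0$, the left side is at most $1+o(1)$ by (6). Integrating over $t\in[t_0,t_0+u]$ proves the bound with $\Omega=2u$.

*The bound $100/\sqrt m$.* We may assume $m>10^4$. Put $\mu=4/\sqrt m$. The concentration function of a density is continuous, so there is a $\delta>0$ with $\max_xP(x\le\varepsilon\le x+\delta)=\mu$. Let $[x_0,x_0+\delta]$ attain the maximum, and let $F$ be the distribution function of $\varepsilon$.

Choose $j$ with $|j/m-F(x_0)-\mu/2|\le1/(2m)$, and let $X$ be the $j$th smallest of $\varepsilon_2,\dots,\varepsilon_m$. Then $F(X)$ has a beta distribution with mean $j/m$ and variance at most $1/(4m)$. Chebyshev's inequality gives $P(X\notin[x_0,x_0+\delta])\le0.063$. With $\Omega=1/\delta$, it follows that

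$$|Ee^{-iuX}|\ge0.937\cos(1/2)-0.063>3/4,\qquad |u|\le\Omega.$$

For $t\in[t_0,t_0+\Omega]$, let $c$ have unit $L^2$ norm and support in $[t_0-t,\,t_0-t+\Omega]$. Set $W(x)=\int c(u)e^{iux}du$ and $w=W(\varepsilon_1-X)$. These functions $w$ lie in a relatively compact set, because $c\mapsto w$ is a Hilbert–Schmidt operator on $L^2[-\Omega,\Omega]$.

We bound $E|w|^2$ by the argument of Gallagher (1967). Multiplying $W$ by a character does not change $|W|$, so for this bound we may center its spectrum, which gives $\|W'\|_0\le(\Omega/2)\|W\|_0$. On any interval of length $\delta$,

$$\sup|W|^2\le\delta^{-1}\int|W|^2+2\int|WW'|.$$

Such an interval contains $\varepsilon_1-X$ with probability at most $\mu$. Summing over a partition of the line gives $E|w|^2\le\mu(\delta^{-1}+\Omega)2\pi=4\pi\mu\Omega$.

Also, $E(we^{it\varepsilon_1})=\int c(u)\varphi(t+u)Ee^{-iuX}du$. Maximizing over $c$ in (A.1), we obtain

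$$d(t)\int_{t_0}^{t_0+\Omega}|\varphi|^2\le\frac{16}9\{4\pi\mu\Omega+o(1)\}\,|\varphi(t)|^2.$$

If the integral is zero, then $d$ vanishes on the interval. Otherwise, integrating in $t$ bounds the average of $d$ by $64\pi\mu/9+o(1)$, and $64\pi\mu/9<100/\sqrt m$. This proves (7).

Finally, $d$ is even and bounded by $m$. By (7), $\limsup_{b\to0}\int_a^{a'}d(x/b)\,dx\le c_m(a'-a)$ for all $a<a'$. Approximating $|\varphi_K|^2$ in $L^1$ by nonnegative step functions in (5) gives the variance bound. □

**Proof of Theorem 3.** Integration by parts gives, under (E1), (E2) and (E3) respectively,

$$\begin{gathered}-t^2\varphi_p(t)=Jp_0+O(|t|^{-1}),\qquad -it\varphi_p(t)=p_0+O(|t|^{-1}),\\ it\varphi_p(t)=p_1e^{it\lambda}-p_0+O(|t|^{-1}).\end{gathered}\tag{A.2}$$

Let $U$ and $V$ be the cluster minimum and maximum, and let $C_0=\sup|(\log p)'|$.

(i) The support of $\rho(\cdot\mid Y)$ is the line under (E1) and $(-\infty,U]$ under (E2). On it, $\log\rho$ has Lipschitz constant at most $mC_0$, so $\rho\le mC_0$. In particular, the $\Lambda_k$ are bounded.

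Under (E1), the distributional derivative $\rho''$ has an atom $Jp_0\Lambda_k$ at each $Y_k$. Under (E2), $\rho'$ has a single atom $-\rho(U\mid Y)$ at $U$, and $\Lambda_k=0$ unless $Y_k=U$. In both cases the rest of the derivative is an integrable function whose total variation is bounded uniformly in $Y$. Taking Fourier transforms and using (A.2),

$$\psi_t/\overline{\varphi_p(t)}=\sum_k\Lambda_ke^{itY_k}+O(|t|^{-1}),\tag{A.3}$$

uniformly over clusters without ties. The cross terms in the expected squared modulus tend to zero by the Riemann–Lebesgue lemma. Hence $I(t)/|\varphi_p(t)|^2\to mE\Lambda_1^2$, which together with (A.3) proves (8).

Under (E2), $P(\Lambda_1>0)=1/m$, so $1=(E\Lambda_1)^2\le E\Lambda_1^2/m$.

Under (E1), the upper bound on $\Delta$ follows from Theorem 2. For the lower bound, note that $A(v,x)\le e^{C_0|v|}A(0,x)$ for $x\in\mathbb R^{m-1}$. Therefore

$$E\,r(v\mid D)^2=p(v)^2\int\frac{\prod_lp(x_l)^2}{A(v,x)}\,dx\ge p(v)^2e^{-C_0|v|}E\Lambda_1^2.$$

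On the other hand,

$$E\int r^2\le E\sup r\le\tfrac12E\int|r'|=\tfrac12E\Big|\sum_k(\log p)'(\varepsilon_k)\Big|\le\tfrac12C_0\sqrt m.$$

Integrating the first inequality in $v$ gives $E\Lambda_1^2\le\sqrt m/c(p)$.

(ii) Now $\rho$ is supported on $[V-\lambda,U]$, which has length $\ell=\lambda-(V-U)$. On this interval $\rho=\ell^{-1}+O(1)$ and $\rho'=O(\ell^{-1})$. With $H(x)=\int_0^1e^{-ixu}du$, a direct bound and an integration by parts give

$$\psi_t=e^{itU}H(t\ell)+O\{\min(\ell,|t|^{-1})\}.\tag{A.4}$$

The density of $\ell$ at $x\in(0,\lambda)$ is

$$\begin{aligned}&m(m-1)\int_0^xp(v)p(v+\lambda-x)\{F(v+\lambda-x)-F(v)\}^{m-2}dv\\&\qquad=m(m-1)p_0p_1x+O(x^2).\end{aligned}\tag{A.5}$$

Since $|H(x)|^2=4\sin^2(x/2)/x^2$, we have

$$t^2E|H(t\ell)|^2=2m(m-1)p_0p_1\log|t|+O(1).$$

The remainder in (A.4) has second moment $O(t^{-2})$. This proves the assertion about $I$, and (9) follows from (A.2). □

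**Proof of Theorem 4.** Put $N=q/\Delta$ and $T=T(N)$. For every continuous function $h$ on $[0,1]$,

$$\Delta^{-1}\int_0^1h(x)\,d(Tx)\,dx\to\int_0^1h(x)\,dx.\tag{A.6}$$

For $m\ge2$ this follows from Theorem 3, which gives $\int_0^{xT}d\sim xT\Delta$ for each $x>0$. Under (E3) we use here that $\log T\sim(2s+1)^{-1}\log q$. For $m=1$, $\varphi_p$ is analytic, so $d=1$ almost everywhere.

*Upper bound.* The stated estimator has integrated squared bias at most $LT^{-2s}$. By (5) and (A.6), its integrated variance is at most

$$\{1+o(1)\}\frac{T}{\pi N}\int_0^1(1-x^s)^2dx.$$

The two bounds sum to $\{1+o(1)\}\mathcal P(N)$.

The lower bound is proved in four steps. Fix a small $\eta>0$. Constants $C$ may depend on $\eta$, while $\zeta$ denotes quantities that tend to zero with $\eta$.

*Step 1: Perturbations.* Let $B=T^\kappa$, where $0<\kappa<s-\beta-1/2$. Retain those frequencies $t\in(2\pi/B)\mathbb Z$ in $[\eta T,(1-\eta)T]$ for which $t^{2\beta}I(t)\ge\eta$. By Theorem 3 and (A.2), the last condition eventually removes none when $m\ge2$, and at most a fraction $\zeta$ when $m=1$.

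Let $j$ index the pairs $(t_j,\gamma_j)$ consisting of a retained frequency and a phase $\gamma_j\in\{0,\pi/2\}$. There are at most $BT$ pairs. Write $x_j=t_j/T$ and $I_j=I(t_j)$. In all cases,

$$(nI_j)^{-1}\le CT^{2\beta}/N.\tag{A.7}$$

Choose $\omega\in C_c^\infty(0,1)$ with $\int\omega^2=1$ and $\int\omega\ge1-\eta$. Define

$$e_j(a)=\sqrt{2/B}\,\omega(a/B)\{\cos(t_ja-\gamma_j)-\nu_j\},$$

$$u_j(x)=\sqrt{2/B}\,\cos\{t_jx-\gamma_j-\arg\varphi_p(t_j)\}1_{[0,B]}(x),$$

where $\nu_j$ makes $\int e_j=0$ and $\arg0=0$. The $u_j$ are orthonormal.

Because $\varphi_\omega$ decreases rapidly, $\nu_j$ is smaller than every power of $T^{-1}$. So is the integral of $(1+|t|)^{2s}|\varphi_{e_j}(t)|^2$ over $\big||t|-t_j\big|>B^{-1/2}$. For $|t-t_j|\le B^{-1/2}$, (A.2) and Theorem 3 give $\varphi_p(t)=\varphi_p(t_j)+o(T^{-\beta})$ and $I(t)\sim I_j$. Plancherel's theorem now yields, uniformly in $j$,

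$$\begin{aligned}(2\pi)^{-1}\textstyle\int|\varphi_{e_j}|^2I&\sim I_j,\\ \|e_j*p\|_s^2&=t_j^{2s}\{|\varphi_p(t_j)|^2+o(T^{-2\beta})\},\\ \langle e_j*p,u_j\rangle&=|\varphi_p(t_j)|\textstyle\int\omega+o(T^{-\beta}).\end{aligned}\tag{A.8}$$

Trigonometric orthogonality gives $\|\sum_j a_je_j\|_0^2\le C\sum_j a_j^2$. The spectral localization just described and (A.2) then imply

$$\Big\|\sum_ja_je_j*p\Big\|_{s'}^2\le CT^{2s'-2\beta}\sum_ja_j^2,\qquad s'\in\{0,s\}.\tag{A.9}$$

*Step 2: The prior.* Let $g_*$ be a smooth, compactly supported density with $g_*\ge1-\eta$ on $[0,1]$. Set

$$g_\theta(a)=B^{-1}g_*(a/B)+\sum_j\theta_je_j(a),\qquad f_\theta=g_\theta*p,$$

$$\theta_j=\tau_j\xi_j,\qquad\tau_j^2=\frac{(1-\eta)(x_j^{-s}-1)}{nBI_j}.$$

The $\xi_j$ are independent, with a common smooth symmetric density that is supported on a bounded interval and has variance one and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density has these properties.

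By (A.7), $\tau_j^2\le CB^{-1}T^{2\beta-2s-1}$. Hence

$$\sup_a\Big|\sum_j\theta_je_j(a)\Big|\le CT^{\beta+1/2-s}=o(B^{-1}).$$

For large $n$, every $g_\theta$ is therefore a density, and $g_\theta\ge(1-2\eta)/B$ on $[0,B]$.

There are two indices for each frequency, and the frequencies have spacing $2\pi/B$. Thus (A.6)–(A.8) give

$$E\|f_\theta-f_0\|_s^2\le\{1-\eta+o(1)\}\frac{T^{2s+1}}{\pi N}\int_0^1(x^s-x^{2s})\,dx=\{1-\eta+o(1)\}L.$$

The variable $\|f_\theta-f_0\|_s^2$ is a positive semidefinite quadratic form in the $\xi_j$. Its matrix has bounded trace and, by (A.9), operator norm at most $C/(BT)$. Its variance is at most a constant times the product of these, and so tends to zero. Since $\|f_0\|_s\to0$, the prior probability of $\mathcal G$ tends to one.

*Step 3: Fisher information.* Write $\rho_y(e)=\int e(a)\rho(a\mid y)\,da$ and $\rho_y^B=\rho_y(1_{[0,B]})$. The density of a cluster is $A(y)\rho_y(g_\theta)$. Its information for $\theta_j$ is therefore at most

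$$\frac B{1-2\eta}\int A(y)\frac{\rho_y(e_j)^2}{\rho_y^B}\,dy.\tag{A.10}$$

Plancherel's theorem in $y_1$, with the differences held fixed, gives

$$\int A(y)\rho_y(e_j)^2dy=(2\pi)^{-1}\int|\varphi_{e_j}|^2I.$$

So the region $\rho_y^B\ge1-\eta$ contributes at most $\{1+o(1)\}I_j/(1-\eta)$ to the integral in (A.10).

On the remaining region, $\rho_y(e_j)^2\le\rho_y(e_j^2)\rho_y^B$ and $1\le(1-\rho_y^B)/\eta$. Its contribution is at most

$$\eta^{-1}\int A(y)\rho_y(e_j^2)(1-\rho_y^B)\,dy\le\eta^{-1}\|e_j\|_0^2\,P(|\varepsilon_1-\varepsilon_1'|\ge c_\omega B).$$

Here $\varepsilon_1'$ is a conditionally independent copy of $\varepsilon_1$ given $D$, and $c_\omega$ is the distance from the support of $\omega$ to $\{0,1\}$. The last probability is at most $2P(|\varepsilon|\ge c_\omega B/2)$, which is exponentially small in $B$. For large $n$, the information in the whole sample is thus at most $(1+\zeta)nBI_j$, uniformly in $\theta$.

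*Step 4: Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995). If a scalar parameter in a regular model has a smooth, compactly supported prior with information $J_0$, and the data have information at most $J_1$, then any estimator of an affine function with slope $a$ has Bayes risk at least $a^2/(J_0+J_1)$. Regularity holds here because the cluster density is affine in $\theta_j$ and has a bounded score.

Apply this to $\langle f_\theta,u_j\rangle$ as a function of $\theta_j$, conditionally on the other coordinates. By Bessel's inequality and (A.6)–(A.8), every estimator has Bayes MISE at least

$$\begin{aligned}(1-\zeta)\sum_j\frac{|\varphi_p(t_j)|^2+o(T^{-2\beta})}{nBI_j}(1-x_j^s)&\ge\{1-\zeta-o(1)\}\frac T{\pi N}\int_0^1(1-x^s)\,dx\\&=\{1-\zeta-o(1)\}\mathcal P(N).\end{aligned}$$

It remains to discard the prior mass outside $\mathcal G$. As $\theta$ ranges over the support of the prior, the $f_\theta$ form a compact convex set. By (A.9), its squared diameter is at most $CT^{-2s}\le C\mathcal P(N)$. Projecting an estimator onto this set does not increase its loss at any $f_\theta$. After projection, parameters outside $\mathcal G$ contribute $o\{\mathcal P(N)\}$ to the Bayes risk, by Step 2. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. □

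**Proof of Theorem 5.** Again put $T=T(q/\Delta)$. Use the differences $D$ from the first $n_0=\lceil n/\log n\rceil$ clusters as a pilot sample. Let $\mathcal E$ be the event that their empirical distribution function is uniformly within $n_0^{-1/4}/2$ of the true one. Under (E3), require also that the largest pilot range $\tilde\lambda$ be within $n^{-1/3}$ of $\lambda$.

The probability of a uniform deviation exceeding $x$ is at most $Ce^{-cn_0x^2}$ (Kiefer, 1961). With (A.5), this shows that $P(\mathcal E^c)$ is smaller than every power of $1/n$, uniformly in $G$.

We shall construct a deterministic sequence $\delta_n\ge(\log n)^{-2}$ with $\delta_n=o(\Delta)$, a pilot estimate $\tilde\Delta$, and cluster statistics $\tilde Z_t$. Conditionally on the pilot sample, they will satisfy

$$\begin{gathered}\tilde\Delta/\Delta\to1,\qquad mE|\tilde Z_t|^2=d(t)+o(\Delta),\\ |E\tilde Z_t-\varphi_f(t)|\le o(\delta_n^s)\,|\varphi_G(t)|\,|t|^{-\beta},\end{gathered}\tag{A.11}$$

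uniformly on $\mathcal E$, in $G$, and for $\delta_nT/2\le|t|\le2T$.

Given these, let $\tilde T=\min\{T(q/\tilde\Delta),n\}$. Over the remaining clusters, average the ordinary statistic $S_t$ when $|t|<\delta_n\tilde T$, and $\tilde Z_t$ otherwise. Multiply by $(1-|t/\tilde T|^s)_+$, project onto the unit disk, and invert the Fourier transform. The projection cannot increase the loss. It also bounds the loss by $O(n)$, so $\mathcal E^c$ is negligible.

On $\mathcal E$, consider the estimator before projection. The low frequencies contribute variance $O(\delta_nT/n)=o(T\Delta/q)$. The additional integrated squared bias is at most

$$o(\delta_n^{2s})\int_{|t|\ge\delta_nT/2}|t|^{-2\beta}|\varphi_G(t)|^2dt=o(T^{-2s})$$

uniformly on $\mathcal G_M$. The other terms are those in the upper bound of Theorem 4. It therefore suffices to establish (A.11).

*Classes (E1) and (E2).* The law of $D$ determines $p$, by an argument like that of Kotlarski (1967). For $m\ge3$ and $k\ge2$, the joint cumulant of $(\varepsilon_2-\varepsilon_1,\varepsilon_3-\varepsilon_1)$ of order $(k-1,1)$ is $(-1)^k$ times the $k$th cumulant of $\varepsilon$. For $m=2$ and symmetric $p$, the even cumulants of $\varepsilon$ are half those of $D$ and the odd ones vanish. The exponential moment then determines $p$ up to a shift, and the singular point fixes the shift.

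Let $\mathcal C_j$ be the subclass in which the derivative and Lipschitz bounds in the definition of regularity are at most $j$, $Ee^{|\varepsilon|/j}\le j$, and, under (E1), $|J|\ge1/j$. These sets increase to the whole class. By the Arzelà–Ascoli theorem, each is compact for convergence that is both in $L^1$ and locally uniform on the support. Under this convergence the weights $\Lambda_k$ converge boundedly and pointwise, and the law of $D$ converges in total variation. Hence $\Delta$ is continuous on $\mathcal C_j$.

Fix a countable dense subset of each $\mathcal C_j$. Take the least $j$ for which this subset has a member whose distribution function of $D$ is within $n_0^{-1/4}$ of the empirical one. Let $\tilde p$ be the first such member, or a fixed member of the class if there is none. Compute $\tilde\Delta$ and $\tilde\Lambda_k$ from $\tilde p$, and set

$$\tilde Z_t=\frac{\tilde\Delta}m\sum_k\tilde\Lambda_ke^{itY_k}.$$

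If $p\in\mathcal C_j$, then on $\mathcal E$ we have $\tilde p\in\mathcal C_j$, and the two distribution functions of $D$ are within $2n_0^{-1/4}$. Let $\epsilon_{n,j}$ be the supremum of $|\tilde\Delta-\Delta|+E|\tilde Z_t-Z_t|^2$ over all such pairs $(p,\tilde p)$ and all $|t|\ge\log n$.

Then $\epsilon_{n,j}\to0$ for each $j$. Indeed, by compactness and identifiability, any sequence of such pairs has a subsequence along which both members converge to the same density. The remainder in (A.3) is uniform on $\mathcal C_j$, so the proof of (8) applies along that subsequence.

By a diagonal choice, take $\delta_n\to0$ with $\delta_n\ge1/\log n$ and $\epsilon_{n,j}=o(\delta_n^{2s})$ for every $j$. By (3),

$$|E\tilde Z_t-\varphi_f(t)|\le|\varphi_G(t)|\{\epsilon_{n,j}I(t)\}^{1/2}.$$

Since $I(t)=O(|t|^{-2\beta})$, (A.11) follows.

*Class (E3).* Take $\delta_n=(\log n)^{-2}$ and $z=(\log n)^{-3s}$. We have

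$$P(Y_2-Y_1>\lambda-z)=\tfrac12p_0p_1z^2\{1+O(z)\},$$

$$P(Y_2-Y_1>\lambda-z,\ 0<Y_3-Y_1<z)=\tfrac12p_0^2p_1z^3\{1+O(z)\}.$$

Replace $\lambda$ by $\tilde\lambda$ and the probabilities by pilot frequencies, drop the $O(z)$ terms, and solve. On $\mathcal E$ this gives estimates $\tilde p_0,\tilde p_1$ with error $O(z)$. When $m=2$ and $p_0=p_1$, the first equation suffices. Define $\tilde\Delta$ by (10), using fixed defaults if a frequency is zero.

Let $\tilde\ell=\tilde\lambda-(V-U)$, and set

$$k(t)=\int_0^z|H(tx)|^2x\,dx,\qquad \tilde W_t=e^{itU}H(t\tilde\ell)1\{\tilde\ell\le z\},$$

$$\tilde Z_t=\frac{\tilde p_1e^{it\tilde\lambda}-\tilde p_0}{it}\cdot\frac{\tilde W_t}{m(m-1)\tilde p_0\tilde p_1k(t)}.$$

In the range of (A.11), $k(t)\sim2t^{-2}\log|t|$. Also $|t|\le n^{1/4}$ for large $n$, because $s>3/2$.

Let $W_t$ be $\tilde W_t$ computed with the true $\lambda$. Both $|H(x)|$ and $|H'(x)|$ are at most $C/(1+|x|)$. The two indicators differ only when $|\ell-z|\le n^{-1/3}$. Hence

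$$E|\tilde W_t-W_t|^2\le Cn^{-1/6}t^{-2}\log n+Cn^{-1/3}(tz)^{-2}=O\{z^2k(t)\}.$$

By (A.4) and (A.5), both $E|W_t|^2$ and $E(W_t\bar\psi_t)$ equal $m(m-1)p_0p_1k(t)\{1+O(z)\}$. Since $I(t)=O\{k(t)\}$, the same is true with $\tilde W_t$ in place of $W_t$. Now (3), (A.2) and (9) give

$$E\tilde Z_t=\varphi_G(t)\{\varphi_p(t)+O(z/|t|)\},\qquad mE|\tilde Z_t|^2=d(t)+o(\Delta).$$

As $z=o(\delta_n^s)$, this is (A.11). □
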